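# A Supermodular DKW Inequality and Optimal Confidence Bounds of Multivariate Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the distribution optimization framework of Liang and Luo (2023) to vectors of $d$ losses with arbitrary dependence. A single explicit transformation of the empirical distribution gives simultaneous upper confidence bounds for all risk measures that respect the increasing supermodular order. These include every law-invariant convex risk measure of every increasing supermodular aggregate loss. Our main result is a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for this order with the exact distribution-free rate in every dimension: $n^{-1/2}$ for $d\le2$, $\sqrt{\log\log n/n}$ for $d=3$, and $n^{-1/(d-1)}$ for $d\ge4$. A matching lower bound shows that no method gives simultaneous bounds of smaller order.

## 1. Introduction

A decision maker often faces several losses at once, such as the positions of a portfolio or the lines of an insurer. The total risk depends on how the losses are aggregated, on the attitude towards risk, and on the dependence between the losses. The first two are often chosen after the data are seen, and the third is unknown. A useful confidence bound must therefore hold for many risk measures at once, under any dependence.

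For a scalar loss, Liang and Luo (2023) obtain such bounds by moving the lowest mass of the empirical distribution to the top of the support. The resulting distribution bounds every monotone risk measure. They propose a multivariate extension as future work and suggest using the multivariate DKW inequality.

Monotonicity alone does not suffice in the multivariate setting. If an atomless distribution lives on a hyperplane $\sum_jx_j=\text{const}$, the upper set generated by the sample has empirical probability one and true probability zero. We therefore also require aversion to losses that occur together, which is expressed by supermodularity. Our contributions are as follows.

**(1)** We prove a DKW inequality over all bounded increasing supermodular functions (Theorem 3.1). It needs no assumption on the marginals or the copula, and no continuity of the functions. For $d\ge3$ it improves on the Wasserstein rate $n^{-1/d}$ by a power of $n$.

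**(2)** We construct a closed-form distribution that dominates the entire confidence ball (Theorem 4.1). For $d=1$ it is the distribution of Liang and Luo.

**(3)** We show that the resulting width is minimax optimal in the sample size and the confidence level, up to constants depending on $d$ (Theorem 5.1). In particular, width $n^{-1/2}$ is achievable if and only if $d\le2$.

### 1.1 Related Work

**Confidence bounds of risk measures.** Evaluating a functional at the edge of a DKW band goes back to Anderson (1969) for the mean and Thomas and Learned-Miller (2019) for CVaR. Prashanth and Bhat (2022) use the Wasserstein distance. Mao, Wang and Wu (2022) replace an ambiguity set by its supremum in a stochastic order. Light (2026) gives finite-sample guarantees for relaxations of multivariate stochastic dominance.

**Supermodular order.** This is a standard order for comparing dependent risks (Müller and Stoyan, 2002; Burgert and Rüschendorf, 2006). Orthant probabilities determine it for $d=2$, but not for $d\ge3$ (Müller and Scarsini, 2000).

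**Uniform convergence.** Orthant probabilities converge uniformly at rate $n^{-1/2}$ (Kiefer, 1961; Naaman, 2021). Integration by parts then gives Theorem 3.1 for $d\le2$, so these cases are classical. Hütter et al. (2020) study supermodular regression in two dimensions. Fang, Guntuboyina and Sen (2021) treat, in any dimension, the smaller class of entirely monotone functions. We know of no earlier sharp distribution-free rate for the supermodular class when $d\ge3$.

**Techniques.** We use chaining and a hypercube lower bound in the style of Assouad (Tsybakov, 2009). For $d=3$ we borrow two ideas from harmonic analysis: stopping at doubling cubes (Tolsa, 2001), and controlling a conical energy by integrating along lines (Chang and Tolsa, 2020).

Section 2 introduces notation. Sections 3 and 4 give the confidence ball and the closed-form bound, and Section 5 establishes optimality. The proofs are in the appendices.

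## 2. Preliminaries

Let $F$ be a distribution on $[a,b]^d$, and let $F_n$ be the empirical distribution of $n\ge16$ i.i.d. samples. Write $Ff=\int f\,dF$, $\mathbf a=(a,\dots,a)$ and $\mathbf b=(b,\dots,b)$. The point $(t,x_{-j})$ is $x$ with its $j$-th coordinate replaced by $t$. Monotonicity is meant in the weak sense.

**Supermodular distance.** A function is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$. Equivalently, its increments in each coordinate increase with the other coordinates. Let $\mathcal S$ be the class of increasing supermodular functions $[a,b]^d\to[0,1]$. Define
$$\Delta(G,H)\triangleq\sup_{f\in\mathcal S}|Gf-Hf|,\qquad G\preceq H\iff Gf\le Hf\ \text{ for all }f\in\mathcal S .$$
For $d=1$ these are the supremum distance and first-order stochastic dominance. Every $f\in\mathcal S$ satisfies
$$|f(x)-f(y)|\le\sum_j|f(x_j,\mathbf b_{-j})-f(y_j,\mathbf b_{-j})|.\tag{1}$$
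Hence $f$ is Borel. By (1), the supremum defining $\Delta(F_n,F)$ may be restricted to rational-valued step functions whose breakpoints are rationals or atoms of the marginals. Thus $\Delta(F_n,F)$ is measurable.

**Risk measure.** We call a functional $\mathbf T$ *$\preceq$-monotone* if $G\preceq H$ implies $\mathbf T(G)\le\mathbf T(H)$.

**Fact 1** (Topkis, 1998). If $\Lambda$ is increasing and supermodular and $u$ is increasing and convex, then $u\circ\Lambda$ is increasing and supermodular.

Consequently, $\mathbf T(F)=\rho(\Lambda(X))$ with $X\sim F$ is $\preceq$-monotone whenever $\rho$ respects the increasing convex order. Every law-invariant convex risk measure does so (Föllmer and Schied, 2016). Admissible aggregators include $\min_jx_j$, indicators of joint exceedances, and $u(\sum_j\ell_j(x_j))$ with $\ell_j$ increasing and $u$ increasing convex.

Table 1 lists Lipschitz constants $L$ with respect to $\Delta$ for $\Lambda\in\mathcal S$. They follow from Fact 1, the formula $\mathrm{CVaR}_\alpha(Y)=\min_\nu\{\nu+\mathbb E(Y-\nu)^+/\alpha\}$, and the representation of spectral risk measures as mixtures of CVaRs.

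*Table 1. Examples of $\rho$.*

| Risk measure | Condition | $L$ |
|---|---|---|
| CVaR | tail probability $\alpha$ | $1/\alpha$ |
| Spectral | increasing spectrum $\phi$ | $\phi(1)$ |
| Distortion | concave distortion $g$ | $g'(0)$ |
| Entropic | $\beta>0$ | $(e^\beta-1)/\beta$ |
| Certainty equivalent | increasing convex $u$ | $(u(1)-u(0))/u'(0)$ |

## 3. Distribution Optimization Framework

### 3.1 Existing Distances

The supremum distance between distribution functions controls integrands of bounded Hardy–Krause variation. For $d\ge3$ this class excludes even stop-loss functions $(\sum_jx_j-t)^+$ (Owen, 2005). The Wasserstein distance controls only Lipschitz integrands, and its worst-case rate for $d\ge3$ is $n^{-1/d}$ (Fournier and Guillin, 2015).

### 3.2 The Supermodular Ball

Define
$$r_d(n)\triangleq\begin{cases}n^{-1/2},&d\le2,\\ \sqrt{\log\log n/n},&d=3,\\ n^{-1/(d-1)},&d\ge4.\end{cases}$$

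**Theorem 3.1 (Supermodular DKW inequality).** *There is a constant $C_d$ such that $\mathbb E\,\Delta(F_n,F)\le C_d\,r_d(n)$ for every $F$. Moreover, with probability at least $1-\delta$,*
$$\Delta(F_n,F)\le c_n\triangleq C_d\,r_d(n)+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{2}$$

The exponent reflects that a supermodular function is close to additive on most small cubes. The exceptional cubes are about as numerous as those meeting a hypersurface. For $d=3$ all scales contribute equally, and ordinary chaining gives only $n^{-1/2}\log n$. Appendix B removes this loss.

On the event (2), an upper confidence bound for any $\mathbf T$ is the value of
$$\sup_G\ \mathbf T(G)\quad\text{s.t.}\quad\Delta(G,F_n)\le c_n .\tag{3}$$
Minimizing instead gives a lower confidence bound.

## 4. Closed-form Solution

For a distribution $H$ and $0<c\le1/d$, set $H_0=H$ and repeat the following for $j=1,\dots,d$.

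1. Let $q_j=\min\{t:H_{j-1}(x_j\le t)\ge c\}$.
2. Let $R_j$ be the restriction of $H_{j-1}$ to $\{x_j<q_j\}$, plus the fraction of its restriction to $\{x_j=q_j\}$ that brings the total mass to $c$.
3. Set $H_j=H_{j-1}-R_j$.

The *positive operator* is
$$\mathbf P_cH\triangleq H_d+dc\,\delta_{\mathbf b}.$$
For $c>1/d$ we set $\mathbf P_cH=\delta_{\mathbf b}$. In words, each coordinate in turn sends its lowest remaining mass $c$ to the top corner.

**Theorem 4.1.** *If $\Delta(G,H)\le c$, then $G\preceq\mathbf P_cH$. Furthermore, $\Delta(\mathbf P_cH,H)\le dc$.*

Thus, for $\preceq$-monotone $\mathbf T$, the number $\mathbf T(\mathbf P_{c_n}F_n)$ lies between the values of (3) at radii $c_n$ and $dc_n$.

**Corollary 4.2.** *Let $\overline{F_n}=\mathbf P_{c_n}F_n$. With probability at least $1-\delta$, every $\preceq$-monotone $\mathbf T$ satisfies $\mathbf T(F)\le\mathbf T(\overline{F_n})$. On the same event, if $\mathbf T$ is also $L$-Lipschitz with respect to $\Delta$, then*
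$$0\le\mathbf T(\overline{F_n})-\mathbf T(F)\le(d+1)Lc_n .$$

**Computational issue.** Computing $\overline{F_n}$ takes $d$ sorts. Each bound then needs one evaluation of $\mathbf T$ and no knowledge of $L$.

**Remark 4.3.** Let $R$ be the Rademacher average (4) of the sample, whose supremum is a finite linear program. The standard radius $4R/n+3\sqrt{\log(2/\delta)/(2n)}$ may replace $c_n$, which avoids using $C_d$. We bound $R$ for every sample, so this radius has the same order.

## 5. Optimality of Confidence Bounds

### 5.1 A Matching Lower Bound

**Theorem 5.1.** *Let $\delta\le1/8$ and $w\ge0$. Suppose that possibly randomized statistics $(U(f))_{f\in\mathcal S}$ satisfy, for every $F$,*
$$\mathbb P\big(|U(f)-Ff|\le w\ \text{ for all }f\in\mathcal S\big)\ge1-\delta .$$
*Then, for a constant $\kappa_d>0$,*
$$w\ge\kappa_d\min\Big\{1,\ r_d(n)+\sqrt{\log(1/\delta)/n}\Big\}.$$

The expectations $F\mapsto Ff$ are $\preceq$-monotone with $L=1$, so the order of Corollary 4.2 cannot be improved. Taking $U(f)=F_nf$ and using Markov's inequality also gives
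$$\sup_F\mathbb E\,\Delta(F_n,F)\asymp r_d(n).$$

**Remark 5.2.** The proof uses only uniformly Lipschitz functions that are convex in each coordinate. The same rates are therefore exact for Lipschitz increasing directionally convex functions.

### 5.2 Illustrating Example: CVaR

Suppose each available decision has an aggregate loss $\Lambda\in\mathcal S$, and we minimize CVaR under $\overline{F_n}$. With probability at least $1-\delta$, the reported value bounds the true CVaR of the chosen decision. It also exceeds the best attainable CVaR by at most $(d+1)c_n/\alpha$, however large the decision set is.

For fixed $\alpha$, simultaneous CVaR bounds cannot have width of smaller order. Indeed, under $(1-\alpha)\delta_{\mathbf a}+\alpha F$ the CVaR of $\Lambda$ equals $F\Lambda$. Samples from this mixture can be simulated from samples of $F$, so Theorem 5.1 applies.

## 6. Conclusion

One transformation of the empirical distribution bounds all $\preceq$-monotone multivariate risk measures, with minimax optimal width in every dimension.

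The optimality concerns simultaneous bounds in the worst case. For one aggregator fixed in advance, the scalar method already gives width $n^{-1/2}$. We have not optimized $C_d$, and our closed form covers upper bounds only. Sharp constants and a closed-form lower bound remain open.

## A. Proof of Theorem 3.1 for $d\ne3$

Throughout, $C$, $O(\cdot)$ and $\lesssim$ hide constants depending only on $d$. Sections A.1 and A.2 apply to every $d\ge2$. The case $d=1$ is the usual DKW inequality.

### A.1 Reduction and Choice of Coordinates

The tail bound (2) follows from the expectation bound by McDiarmid's inequality. By symmetrization, and since $0\in\mathcal S$, we have $\mathbb E\Delta(F_n,F)\le(4/n)\sup_{x_1,\dots,x_n}R$, where
$$R\triangleq\mathbb E\sup_{f\in\mathcal S}\sum_{i=1}^n\varepsilon_if(x_i)\tag{4}$$
and the $\varepsilon_i$ are independent uniform signs. Fix the points. We must show $R\lesssim n\,r_d(n)$.

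In each direction, label the sample coordinates by their ranks $1,\dots,n$, breaking ties arbitrarily. Label $a$ and $b$ by $0$ and $n+1$. Each $f\in\mathcal S$ gives an increasing supermodular $[0,1]$-valued array on $\{0,\dots,n+1\}^d$. It suffices to bound (4) over all such arrays. Let $f^\varepsilon$ be a maximizing array, and put $f_0=\mathbb Ef^\varepsilon$.

In direction $j$, place the labels at points $0=t_0<\dots<t_{n+1}=1$. We require each gap to have length at least $1/(2n+2)$. We also require it to be at least half the increment of $f_0$ across it when all other labels equal $n+1$. Each requirement sums to at most $1/2$, so both can be met.

For each gap $I$, fix a smooth probability density $\beta_I\le4/|I|$ supported in its middle third. Extend each array by multilinear interpolation in the variables $\int_{-\infty}^t\beta_I$, keeping it constant in each coordinate outside $[0,1]$. This extension is linear and produces smooth increasing supermodular functions on $\mathbb R^d$.

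From now on $f$ ranges over these extensions, and $x_i\in(0,1)^d$ denotes the relocated points. The following hold.

- **(P1)** A coordinate slab of thickness $h$ contains $O(nh+1)$ sample points.
- **(P2)** $0\le\partial_jf_0\le8$.
- **(P3)** For $t$ in a gap $I$ of direction $j$, $\partial_jf(t,\cdot)=\beta_I(t)\varphi_Iu_I(\cdot)$. Here $\varphi_I\ge0$, $\sum_I\varphi_I\le1$, and $u_I$ is increasing and $[0,1]$-valued, with partial derivatives $O(n)$.

In (P3), $\varphi_I$ is the increment of $f$ across $I$ when the other coordinates equal $1$.

### A.2 Additive Approximation

For a box $B=[p,q]$, define
$$A_Bf(x)=\sum_jf(x_j,q_{-j})-(d-1)f(q),\qquad N_Bf=f-A_Bf,$$
$$s_{B,j}(f)=\int_{p_j}^{q_j}\big[\partial_jf(t,q_{-j})-\partial_jf(t,p_{-j})\big]dt,\qquad S_B(f)=\sum_js_{B,j}(f).$$
The quantity $S_B(f)$ is nonnegative, linear in $f$, and increasing in $B$. We have $N_Bf(q)=0$ and $\partial_jN_Bf(x)=\partial_jf(x)-\partial_jf(x_j,q_{-j})$. Hence, on $B$,
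$$N_Bf\text{ is decreasing and supermodular, and }0\le N_Bf\le S_B(f).\tag{5}$$

Call a function of the signs *stable* if flipping one sign changes it by at most $2$. By McDiarmid's inequality, a stable function of $k$ signs is sub-Gaussian about its mean with variance proxy $k$.

**Lemma A.1.** *Let $m$ be an integer with $1\le m\lesssim n$. Let $\mathcal B$ be a family of boxes in $[0,1]^d$ with sides at most $1/m$, such that each cube of side $1/m$ meets $O(1)$ of them. Let $J_B\subset\{i:x_i\in B\}$ be disjoint. Let $Z_B\ge0$ be a stable function of $(\varepsilon_i)_{i\in J_B}$ with $\mathbb EZ_B^2\le\kappa^2|J_B|$. Then*
$$\mathbb E\sup_f\sum_{B}S_B(f)Z_B\lesssim\kappa\sqrt n\,m^{(d-3)/2}+\sqrt{\frac{n\log(2m)}m}.$$

*Proof.* Fix $j$ and cut the unit cube into $m$ equal slabs $E$ perpendicular to axis $j$. Let $B'$ be the projection of $B$ along this axis. By (P3),
$$\sum_Bs_{B,j}(f)Z_B\le\max_EY_E,\qquad Y_E=\sup_u\sum_{B\cap E\ne\emptyset}\operatorname{osc}_{B'}(u)\,Z_B,$$
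where $u$ ranges over increasing $[0,1]$-valued functions of $d-1$ variables.

Each $B'$ lies in a cube of side $2/m$ with corners on the grid of mesh $1/m$. For fixed $E$, each such cube is used $O(1)$ times. Oscillations telescope along the $O(m^{d-2})$ grid lines in direction $(1,\dots,1)$. Therefore
$$\sum\operatorname{osc}_{B'}(u)^2\le\sum\operatorname{osc}_{B'}(u)\lesssim m^{d-2}.$$
Cauchy–Schwarz and (P1) give $\mathbb EY_E\lesssim m^{(d-2)/2}\kappa\sqrt{n/m}$. Each $Y_E$ is a stable function of $O(n/m)$ signs, so maximizing over $m$ slabs adds the second term. ∎

### A.3 Chaining

Partition the points among dyadic cubes $Q$, with $n_Q$ points in $Q$. Put
$$M_Q=\max_{j,t}\Big|\sum_{x_i\in Q,\ x_{ij}\le t}\varepsilon_i\Big|.$$
Doob's inequality gives $\mathbb EM_Q^2\le4dn_Q$. For an additive function $g=\sum_jg_j(x_j)$ on $Q=[p,q]$, summation by parts gives
$$\Big|\sum_{x_i\in Q}\varepsilon_ig(x_i)\Big|\le\Big(|g(q)|+\sum_j\mathrm{TV}(g_j)\Big)M_Q.\tag{6}$$
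In particular, $A_{[0,1]^d}f$ contributes $O(\sqrt n)$ to $R$.

On a child $Q'$ of $Q$, the function $A_{Q'}f-A_Qf$ is additive, and its $j$-th component has variation at most $s_{Q,j}(f)$. At the top corner of $Q'$ it equals $N_Qf\le S_Q(f)$. By (6), it contributes at most $2S_Q(f)M_{Q'}$.

Apply Lemma A.1 with $Z_Q=\sum_{Q'}M_{Q'}$ at each scale, down to side $1/m_*$ with $m_*\lesssim n$. The remainder is at most $\sum_Qn_QS_Q(f)\lesssim n/m_*$, by (5), (P1) and (P3). Summing over powers of two,
$$R\lesssim\sqrt n+\sqrt n\sum_{m<m_*}m^{(d-3)/2}+\frac n{m_*}.$$
Take $m_*\asymp n$ for $d=2$, and $m_*\asymp n^{1/(d-1)}$ for $d\ge4$. ∎

## B. Proof of Theorem 3.1 for $d=3$

We write $f$ as an integral of its mixed derivatives and split this integral using boxes adapted to $f_0$. The part outside the boxes will cost $\sqrt{n\log\log n}$. The part inside will cost at most half the worst-case Rademacher average, plus a term of that same order.

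Let $\Omega=[0,1]^3$ and $\lambda=C_0\sqrt{\log\log n}$, with $C_0$ a large absolute constant. Below, $\{j,k,l\}=\{1,2,3\}$. Write $\mu_l^f=\partial_j\partial_kf\ge0$, viewed also as a measure. Put $\mu_l=\mu_l^{f_0}$ and $\mu=\sum_l\mu_l$. For $w\ge0$, let $|w|=w_1+w_2+w_3$.

**Fact 2** (Goldberg and Jerrum, 1995; van der Vaart and Wellner, 1996, Theorem 2.6.7). Consider functions bounded by $H$ whose subgraphs are given by a fixed Boolean combination of polynomial inequalities in the variables and finitely many parameters. Their covering numbers at radius $\eta<H$, in $L^2$ of any probability measure, are at most $(CH/\eta)^C$. Here $C$ depends only on the defining formula.

### B.1 An Integral Representation

Let
$$K_l(w)=\frac{w_j+w_k}{|w|^2}\,\mathbb I\{w\ge0,\ w\ne0\}.$$
For $x\in B=[p,q]$, with $w=y-x$, define
$$L_Bf(x)=\sum_l\int_BK_l(w)\mu_l^f(y)\,dy,$$
$$D_Bf(x)=\sum_l\int_{\{y\in[x,q]:\,y_l=q_l\}}\Big(1-\frac{w_l}{|w|}\Big)\mu_l^f(y)\,dy_jdy_k .$$

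**Lemma B.1.** *We have $N_Bf=L_Bf+D_Bf$ and $0\le L_Bf\le S_B(f)$. For any fixed set $J$ of sample points in $B$,*
$$\mathbb E\sup_{f:\,S_B(f)>0}\frac{|\sum_{i\in J}\varepsilon_iD_Bf(x_i)|}{S_B(f)}\lesssim\sqrt{|J|}.$$

*Proof.* On the positive octant, $K_l=\partial_l(w_l/|w|)$. Integrate by parts in $y_l$ and use $\sum_lw_l/|w|=1$. This gives
$$L_Bf+D_Bf=\sum_l\int_{\{y\in[x,q]:\,y_l=q_l\}}\mu_l^f-\int_{[x,q]}\partial_1\partial_2\partial_3f .$$
Expanding at the eight corners yields $f(x)-\sum_jf(x_j,q_{-j})+2f(q)=N_Bf(x)$. Both $L_Bf$ and $D_Bf$ are nonnegative, so (5) bounds $L_Bf$.

The integral of $\mu_l^f$ over the face $y_l=q_l$ of $B$ is at most $s_{B,j}(f)$ for each $j\neq l$. The three face masses thus sum to at most $S_B(f)$. Hence $D_Bf/S_B(f)$ is a mixture, of mass at most one, of functions covered by Fact 2 with $H=1$. Dudley's entropy bound completes the proof. ∎

### B.2 An Energy Bound

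With $w=y-x$, define
$$\Pi_l(x)=\int_{\{y\in\Omega:\,y\ge x\}}\frac{w_k\mu_j(y)+w_j\mu_k(y)}{|w|^3}\,dy .$$

**Lemma B.2.** $\sum_l\int_{[-1,2]^3}\Pi_l\,d\mu_l\lesssim1$.

*Proof.* Let $g=\chi f_0$, where $\chi\ge0$ is a fixed smooth cutoff equal to one on $[-1,2]^3$ and supported in $V=[-2,3]^3$. Put $g_l=\partial_j\partial_kg$. By (P2), for a suitable $C$,
$$\nu_l\triangleq g_l+C\,\mathbb I_V\ge\chi\mu_l\ge0 .$$
Since $\int g_l=0$, it follows that $\|g_l\|_1\lesssim1$.

Substitute $w=sv$, with $v$ in the unit simplex. The Jacobian is a constant times $s^2$. It therefore suffices to bound, uniformly in $v$,
$$\sum_{(j,k,l)}v_k\int_0^\infty\!\!\int\nu_l(x)\nu_j(x+sv)\,dx\,ds,\tag{7}$$
where the sum is over permutations. After expanding the product, every term containing $\mathbb I_V$ is $O(1)$.

For the remaining terms, let
$$\Phi(w)=\partial_{w_1}\partial_{w_2}\partial_{w_3}\int g(x)g(x+w)\,dx .$$
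The integral is even in $w$. So $\Phi$ is odd and compactly supported. Integration by parts gives $\int g_l(x)g_j(x+w)\,dx=\partial_k\Phi(w)$. The remaining part of (7) is thus
$$2\int_0^\infty v\cdot\nabla\Phi(sv)\,ds=-2\Phi(0)=0.\qquad∎$$

### B.3 Boxes Adapted to $f_0$

**Lemma B.3.** *There is a family $\mathcal P$ of boxes in $\Omega$, and for each $i$ a box $P_i\in\mathcal P$ containing $x_i$, such that:*

*(a) $\sum_{P\in\mathcal P}S_P(f_0)^2\le1/4$;*

*(b) $\sum_l\int_{\Omega\setminus P_i}K_l(y-x_i)^2\,d\mu_l(y)\lesssim1$ for every $i$;*

*(c) $\mathcal P$ splits into families indexed by powers of two $m\lesssim n$, each satisfying the geometric hypothesis of Lemma A.1.*

*Proof.* All quantities refer to $f_0$.

**Step 1: three estimates.** Let $B=[p,q]$ have sides $\ell_1,\ell_2,\ell_3$. By (P2), $\mu_l(B)\le8\min(\ell_j,\ell_k)\ell_l$. Consequently,
$$\mu(B)\lesssim\ell_{\min}\ell_{\max},\qquad s_{B,l}\le8\ell_l .\tag{8}$$

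Next,
$$S_B\le5s_{B,l}+2\mu_l(B)/\ell_l .\tag{9}$$
To see this, take $l=3$, and let $\mathfrak a(z)$ be the mixed difference of $f_0(\cdot,\cdot,z)$ over the base of $B$. For $p_3\le z<z'\le q_3$, the function $f_0(\cdot,\cdot,z')-f_0(\cdot,\cdot,z)$ is increasing on the base, with oscillation at most $s_{B,3}$. Hence
$$|\mathfrak a(z')-\mathfrak a(z)|\le s_{B,3},\qquad s_{B,1},\,s_{B,2}\le\mathfrak a(p_3)+s_{B,3}.$$
The average of $\mathfrak a$ is $\mu_3(B)/\ell_3$, which proves (9).

Finally, if $B$ is a cube of side $\ell$ and $3B$ is its concentric triple, then
$$s_{B,l}\le2\mu(3B)/\ell .\tag{10}$$
Indeed, let $u=\partial_lf_0(t,\cdot)$ and $z\in[0,\ell]^2$. Monotonicity gives
$$u(q_{-l})-u(p_{-l})\le\int_{-\ell}^{\ell}(\partial_j+\partial_k)u\big(p_{-l}+z+s(1,1)\big)\,ds.$$
Average over $z$ and integrate over $t$.

**Step 2: stopping radii.** Fix an integer $M\ge2$ and constants $\gamma,T>0$, to be chosen in Step 3. Let $Q(x,r)=x+[-r,r]^3$, with $r\in\{1,9^{-1},9^{-2},\dots\}$. Call $(x,r)$

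- *thin* if $\mu_l(Q(x,r))\le\gamma r^2$ for some $l$;
- *doubling* if $\mu(Q(x,r))\le9^3\mu(Q(x,r/9))$;
- *hot* if it is not thin and, for some $l$, $\Pi_l\ge T$ throughout $Q(x,r)$.

For a sample point $x$, let $r(x)$ be the largest radius that is either hot, or both thin and doubling. The measure $\mu$ vanishes within sup-distance $1/(6n+6)$ of $x$. Thus $r(x)$ exists and $r(x)\gtrsim1/n$.

**Step 3: the boxes.** First consider the points that stop at a hot radius. Select disjoint cubes $Q(z,r(z))$ greedily, in decreasing order of radius. Each cube $Q(x,r(x))$ then lies in some $P=Q(z,3r(z))$ with $z$ selected. Assign $x$ to this box. By (8) and hotness,
$$S_P^2\lesssim r(z)^2\le\frac1{\gamma T}\sum_l\int_{Q(z,r(z))}\Pi_l\,d\mu_l .$$
By Lemma B.2, these boxes contribute $O(1/(\gamma T))$ to (a).

For the other points, select disjoint cubes $Q(z,r(z)/9)$ in the same way. Each $Q(x,r(x)/9)$ lies in some $B=Q(z,r/3)$ with $z$ selected and $r=r(z)\ge r(x)$. Choose $l$ with $\mu_l(3B)\le\gamma r^2$. Cut $B$ into $M$ equal slabs perpendicular to axis $l$, and take as boxes $P$ the unions of two consecutive slabs. Assign $x$ to one containing $x+[0,r(x)/(9M)]^3$.

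By (8) and (10), these boxes satisfy $s_{P,l}\lesssim r/M$ and $\sum_Ps_{P,l}\lesssim\mu(3B)/r$. Thus (9) gives
$$\sum_{P}S_P^2\lesssim\frac{\mu(3B)}M+\frac{M^2\mu_l(B)^2}{r^2}\lesssim\Big(\frac1M+M^2\gamma\Big)\mu(Q(z,r/9)),$$
where the last step uses thinness and doubling. By disjointness, the total contribution is $O(1/M+M^2\gamma)$.

Choose $M$ large, then $\gamma$ small, then $T$ large, all absolute. Intersect every box with $\Omega$, which can only decrease $S_P$. This proves (a). Property (c) follows from $r(z)\gtrsim1/n$ and the disjointness within each of the two selections.

**Step 4: proof of (b).** Fix $x=x_i$. We need only integrate over $w=y-x\ge0$ with $\|w\|_\infty>r(x)/(9M)$. Let $\varrho$ be the smallest radius above $r(x)$ that is not thin, or $\varrho=1$ if there is none. We split the domain into three regions.

*The region $\|w\|_\infty\le\varrho$.* Since $K_l\le1/|w|$, the integral is at most a constant times the sum of $\theta(r)=\mu(Q(x,r))/r^2$ over radii $r\in[r(x)/(9M),\varrho]$. Each term is $O(1)$ by (8), and $O(1)$ of these radii are at most $r(x)$. A radius strictly between $r(x)$ and $\varrho$ is thin, hence not doubling, so $\theta(r/9)<\theta(r)/9$. The sum is therefore $O(1)$.

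*The region $\|w\|_\infty>\varrho$, $\min_jw_j\le2\varrho$.* By (8), its intersection with $\{s<\|w\|_\infty\le2s\}$ has mass $O(\varrho s)$. Summing $\varrho/s$ over $s=\varrho,2\varrho,4\varrho,\dots$ gives $O(1)$.

*The region $\min_jw_j>2\varrho$.* This is empty if $\varrho=1$. Otherwise $(x,\varrho)$ is neither thin nor hot. So for each $l$ there is $x^l\in Q(x,\varrho)$ with $\Pi_l(x^l)<T$. In this region the coordinates of $y-x^l$ are within a factor of two of those of $w$. Summing over $l$, and integrating over this region only,
$$\sum_l\int K_l^2\,d\mu_l\le\sum_l\int\frac{w_j+w_k}{|w|^3}\,d\mu_l\lesssim\sum_l\Pi_l(x^l)\lesssim1.\qquad∎$$

### B.4 The Part Outside the Boxes

Fix $l$. Let $\mathbf k(y)\in\mathbb R^n$ have entries $K_l(y-x_i)\,\mathbb I\{y\notin P_i\}$, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma B.4.** $\displaystyle\mathbb E\sup_f\int_\Omega\big(\langle\varepsilon,\mathbf k\rangle-2\lambda\|\mathbf k\|\big)\,d\mu_l^f\lesssim\sqrt n$.

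*Proof.* Let $h_0=(\log n)^{-3}$. Write $\mathbf k=\mathbf k'+\mathbf k''$, where $\mathbf k'$ keeps the entries with $|y-x_i|>h_0$. For $v\in\mathbb R^n$, put
$$e(v)=(\langle\varepsilon,v\rangle-\lambda\|v\|)^+.$$
The integrand is at most $e(\mathbf k')+e(\mathbf k'')$.

**The far part.** As functions of $(x_i,P_i)$ with parameter $y$, the entries of $\mathbf k'$ satisfy Fact 2 with $H=(\log n)^3$. Hence $\{\mathbf k'(y)\}$ has a net of radius $\sqrt n/\log n$ and size $(\log n)^{O(1)}$.

Each net point $v$ has $\mathbb Ee(v)\lesssim H\sqrt n\exp(-\lambda^2/2)$. For large $C_0$, their sum is $O(\sqrt n)$. Passing from $\mathbf k'(y)$ to its net point changes the norm term by at most $\lambda\sqrt n/\log n$. By Dudley's bound, the largest change in the linear term has expectation $O(\sqrt n)$. Thus $\mathbb E\sup_ye(\mathbf k'(y))\lesssim\sqrt n$. This suffices because $\mu_l^f(\Omega)\le1$.

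**The near part.** Write $y=(t,p)$ with $t=y_j$ and $p\in[0,1]^2$. By (P3),
$$\int_\Omega e(\mathbf k'')\,d\mu_l^f\le\max_IY_I,\qquad Y_I=\int\beta_I(t)\sup_g\int e(\mathbf k''(t,p))\,g(p)\,dp\,dt .$$
Here $g$ ranges over functions with $0\le g\le Cn$ whose integral along every line in direction $k$ is at most one. Let $\pi_m$ denote averaging over dyadic squares of side $2^{-m}$. Then
$$\|\pi_mg\|_2^2\le\|\pi_mg\|_\infty\|g\|_1\lesssim\min(2^m,n).\tag{11}$$

Fix $t$ in the support of $\beta_I$, and put $\tau_i=|t-x_{ij}|$. By the spacing of the coordinates, the $i$-th smallest of these numbers is $\gtrsim i/n$. In particular, $\sum_i1/\tau_i\lesssim n\log n$.

The entry $\mathbf k_i''(t,\cdot)$ is bounded by $1/(\tau_i+\|p-x_{i,-j}\|_1)$. Its gradient is at most a constant times the square of this bound, apart from jumps along $O(1)$ segments. Its total variation and squared $L^2$ norm are therefore $O(\log n)$. The $L^1$ Poincaré inequality gives
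$$\sum_i\|\mathbf k_i''-\pi_m\mathbf k_i''\|_2^2\lesssim\sum_i\frac{2^{-m}\log n}{\tau_i}\lesssim2^{-m}n\log^2n .\tag{12}$$

For $v,v'\in\mathbb R^n$, the difference $|e(v)-e(v')|$ is at most $|\langle\varepsilon,v-v'\rangle|+\lambda\|v-v'\|$. It vanishes outside an event of probability at most $2\exp(-\lambda^2/2)$. Cauchy–Schwarz and Khintchine's inequality give
$$\mathbb E|e(v)-e(v')|^2\lesssim\vartheta^2\|v-v'\|^2,\qquad\vartheta=\lambda\exp(-\lambda^2/8).\tag{13}$$

Let $W=e(\mathbf k''(t,\cdot))$. The variance over a square is half the mean squared difference between two of its points. So (12) and (13) imply
$$\mathbb E\|W-\pi_mW\|_2^2\lesssim\vartheta^22^{-m}n\log^2n.$$
Taking $v'=0$ in (13) also gives $\mathbb E\|W\|_2^2\lesssim\vartheta^2n\log n$. Expand
$$\langle W,g\rangle=\langle\pi_0W,\pi_0g\rangle+\sum_{m\ge0}\langle(\pi_{m+1}-\pi_m)W,\pi_{m+1}g\rangle .$$
By (11), for large $C_0$,
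$$\mathbb EY_I\lesssim\vartheta\sqrt n\log n\sum_{m\ge0}\min\big(1,\sqrt{n2^{-m}}\big)\lesssim\vartheta\sqrt n\log^2n\lesssim\sqrt n .$$

Finally, $Y_I$ depends only on the $O(nh_0)$ signs whose points have $j$-th coordinate within $h_0$ of $I$. Each $g$ gives mass at most $s$ to a square of side $s$, so $\int\mathbf k_i''g\lesssim\log n$. Flipping one sign thus changes $Y_I$ by $O(\log n)$. By McDiarmid's inequality, maximizing over the $n+1$ gaps adds $O(\log n\sqrt{nh_0\log n})=O(\sqrt n)$. ∎

### B.5 Completing the Proof

Let $\Gamma_n$ be the supremum of $R/\sqrt{n'}$ over all configurations of $n'\le n$ points in dimension three. It is at most $\sqrt n$, hence finite. Let $J_P=\{i:P_i=P\}$ and $n_P=|J_P|$. Write $\mathbf k_l$ for the vector of Section B.4. Lemma B.1 gives
$$\sum_i\varepsilon_if(x_i)=\sum_i\varepsilon_i(A_\Omega f+D_\Omega f)(x_i)+\sum_l\int_\Omega\langle\varepsilon,\mathbf k_l\rangle\,d\mu_l^f+\sum_P\sum_{i\in J_P}\varepsilon_iL_Pf(x_i).$$
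Insert $f=f^\varepsilon$ and take expectations. The boxes depend only on $f_0$ and the points, so they are deterministic.

The first term is $O(\sqrt n)$ by (6) and Lemma B.1.

For the second term, linearity gives $\mathbb E\mu_l^{f^\varepsilon}=\mu_l$. By Lemma B.4, Cauchy–Schwarz and Lemma B.3(b), it is at most
$$C\sqrt n+2\lambda\sum_l\int_\Omega\|\mathbf k_l\|\,d\mu_l\le C\sqrt n+2\lambda\sum_l\Big(\int_\Omega\|\mathbf k_l\|^2d\mu_l\Big)^{1/2}\lesssim\lambda\sqrt n .$$

For the third term, define
$$Y_P=0\vee\sup_{f:\,S_P(f)>0}\frac{\sum_{i\in J_P}\varepsilon_iL_Pf(x_i)}{S_P(f)}.$$
This is stable by Lemma B.1. By (5), reflecting all coordinates and rescaling $P$ turns $N_Pf/S_P(f)$ into a member of $\mathcal S$. Since $L_P=N_P-D_P$, we obtain $\mathbb EY_P\le(\Gamma_n+C)\sqrt{n_P}$.

The excess $Z_P=(Y_P-\mathbb EY_P-\lambda\sqrt{n_P})^+$ is stable, and $\mathbb EZ_P^2\le2\exp(-\lambda^2/2)\,n_P$. Apply Lemma A.1 at the $O(\log n)$ scales of Lemma B.3(c). For large $C_0$,
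$$\mathbb E\sup_f\sum_PS_P(f)Z_P\lesssim\exp(-\lambda^2/4)\sqrt n\log n+\sqrt n\lesssim\sqrt n .$$
By linearity of $S_P$ and Lemma B.3(a), the third term is therefore at most
$$(\Gamma_n+C+\lambda)\sum_PS_P(f_0)\sqrt{n_P}+C\sqrt n\le\Big(\frac{\Gamma_n}2+C\lambda\Big)\sqrt n .$$

Altogether, $R/\sqrt n\le\Gamma_n/2+C\lambda$. Both $\Gamma_n$ and $\lambda$ increase with $n$, and configurations with fewer than 16 points contribute $O(1)$. Hence $\Gamma_n\le\Gamma_n/2+C\lambda$, which gives $\Gamma_n\lesssim\sqrt{\log\log n}$. ∎

## C. Proof of Theorem 4.1

The case $c>1/d$ is immediate. Otherwise, fix $f\in\mathcal S$ and put
$$q=(q_1,\dots,q_d),\qquad\tilde f(x)=f(x\vee q),\qquad g_j=f(\mathbf b)-f(q_j,\mathbf b_{-j}).$$
The function $\tilde f\ge f$ is increasing and supermodular. By (1), its oscillation is at most $\sum_jg_j$. Therefore
$$Gf\le G\tilde f\le H\tilde f+c\sum_jg_j .$$
The measure $H_d$ lives on $\{x\ge q\}$, where $\tilde f=f$. The measure $R_j$ lives on $\{x_j\le q_j\}$, where $\tilde f\le f(\mathbf b)-g_j$. Since $H=H_d+\sum_jR_j$,
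$$Gf\le H_df+c\sum_j\big(f(\mathbf b)-g_j\big)+c\sum_jg_j=(\mathbf P_cH)f .$$
The operator moves mass $dc$, which gives the second claim. ∎

## D. Proof of Theorem 5.1

### D.1 The Confidence Term

Suppose $w<\eta\le1/4$, and consider $F_\pm=(\frac12\pm\eta)\delta_{\mathbf b}+(\frac12\mp\eta)\delta_{\mathbf a}$. Their Kullback–Leibler divergence is at most $16\eta^2$. For $f(x)=\sum_j(x_j-a)/(d(b-a))$, the statistic $U(f)$ distinguishes them with both error probabilities at most $\delta$.

The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp(-16n\eta^2)$. Since $\delta\le1/8$, this forces $\eta^2\ge\log(1/\delta)/(48n)$. Hence
$$w\ge\min\Big\{\tfrac14,\sqrt{\log(1/\delta)/(48n)}\Big\}.$$
This settles $d\le2$. It remains to prove $w\gtrsim r_d(n)$ for $d\ge3$.

### D.2 Test Functions

Rescale the domain to $[-d,d]^d$. Put $D=d-1$, $s=(x_1,\dots,x_D)$ and $t=\sum_{j\le d}x_j$. For a dyadic cube $Q=s_Q+[0,h_Q]^D\subset[0,1]^D$, write $\psi_Q(s)=\psi((s-s_Q)/h_Q)$.

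Choose a nonzero $C^2$ function $\psi$, supported in $[\frac14,\frac34]^D$, with $|\psi|\le1$ and mean zero, such that the $\psi_Q$ are mutually orthogonal. A scalar multiple of the tensor power of a sufficiently fine Daubechies basis function has these properties (Daubechies, 1992).

**Lemma D.1.** *For every finite family $\mathcal Q$ of dyadic cubes with disjoint interiors and all signs $\sigma_Q$, there are $f_+,f_-\in\mathcal S$ such that*
$$f_+-f_-=\kappa\sum_{Q\in\mathcal Q}\sigma_Qh_Q\psi_Q(s)\quad\text{on }\{t=0\},$$
*where $\kappa>0$ depends only on $d$.*

*Proof.* We round the corner of $t^+$ over a width proportional to $h_Q$ above each $Q$. The resulting curvature leaves room for a perturbation of either sign.

Fix a smooth $\omega$ with values in $[0,1]$, supported in $(0,1)^D$ and equal to one on $[\frac14,\frac34]^D$. Set
$$z(s)=\kappa_1\min_{Q\in\mathcal Q}h_Q+\kappa_1\sum_{Q\in\mathcal Q}h_Q\,\omega\Big(\frac{s-s_Q}{h_Q}\Big).$$
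For small $\kappa_1>0$, we have $|\partial_iz|\le1/2$ and $z|\partial_i\partial_jz|\le1/4$. Define the $C^{1,1}$ function
$$\Psi(x)=\begin{cases}(t+z)^2/(4z),&|t|\le z,\\ t^+,&|t|>z.\end{cases}$$
Its second derivatives vanish where $|t|>z$. Where $|t|<z$, for all $i,j$,
$$\partial_i\partial_j\Psi=\frac1{2z}\Big(1-\frac tz\partial_iz\Big)\Big(1-\frac tz\partial_jz\Big)+\frac{1-t^2/z^2}4\,\partial_i\partial_jz\ \ge\ \frac1{16z}.$$
The first derivatives of $t+\Psi$ lie in $[7/8,17/8]$.

Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Consider
$$t+\Psi\pm\kappa_2\sum_{Q\in\mathcal Q}\sigma_Qh_Q\psi_Q(s)\,\chi\Big(\frac t{\kappa_1h_Q}\Big).$$
The summands have disjoint supports. On the support of the $Q$-th one, $|t|<\kappa_1h_Q\le z\le2\kappa_1h_Q$. There the perturbation has first derivatives $O(\kappa_2)$ and second derivatives $O(\kappa_2/h_Q)$.

For small $\kappa_2$, both functions therefore have positive bounded first derivatives and nonnegative second derivatives almost everywhere. A common affine normalization of their values, with constants depending only on $d$, puts them in $\mathcal S$. ∎

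### D.3 Distributions on a Hyperplane

We use all dyadic cubes at $K$ scales.

- For $d\ge4$, take $K=1$ and the dyadic side $h$ with $1\le nh^D<2^D$.
- For $d=3$, take $K=\lfloor\frac14\log_2n\rfloor$ and sides $1,\frac12,\dots,2^{1-K}$.

Put $A=\sqrt{\log(2K)/8}$ and $\theta_Q=A/\sqrt{nh_Q^D}$. In both cases, $h_Q\theta_Q\gtrsim r_d(n)$.

For a sign vector $v=(v_Q)$, let $F_v$ be the distribution on $\{t=0\}$ under which $s$ has density
$$p_v=1+\sum_Qv_Q\theta_Q\psi_Q\quad\text{on }[0,1]^D.$$
The sum of $\theta_Q$ over scales is at most $A$ for $d\ge4$, and at most $An^{-1/4}$ for $d=3$. In both cases this is at most $1/2$, so $p_v\ge1/2$.

Let $\mathbb P_v=F_v^{\otimes n}$. If $v$ and $v'$ differ in one sign, then
$$1+\chi^2(\mathbb P_{v'}\|\mathbb P_v)\le(1+8A^2/n)^n\le2K.\tag{14}$$

Let $V(v,v')$ be the volume of the union of the cubes on which $v$ and $v'$ differ. Apply Lemma D.1 to the maximal such cubes, with $\sigma_Q=v_Q$. By orthogonality,
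$$(F_v-F_{v'})(f_+-f_-)=2\kappa\|\psi\|_2^2\sum_{Q\text{ maximal}}h_Q\theta_Qh_Q^D\gtrsim r_d(n)\,V(v,v').\tag{15}$$

Let $\hat v$ minimize $\max_f|U(f)-F_{v'}f|$ over $v'$, where $f$ ranges over the finitely many functions used in (15). Under $\mathbb P_v$, with probability at least $1-\delta$, all these functions satisfy $|F_vf-F_{\hat v}f|\le2w$. On that event,
$$w\gtrsim r_d(n)\,V(v,\hat v).\tag{16}$$

It remains to show that $V(v,\hat v)$ is often large. Fix $s$ off the cube boundaries. Let $E_v$ be the event that $\hat v$ agrees with $v$ on all $K$ cubes containing $s$. Let $\zeta$ be the average of $\mathbb P_v(E_v)$ over $v$.

Let $v^1,\dots,v^K$ be obtained from $v$ by flipping one of these $K$ signs. The events $E_v,E_{v^1},\dots,E_{v^K}$ are disjoint. By Cauchy–Schwarz and (14),
$$\mathbb P_v(E_{v^k})\ge\frac{\mathbb P_{v^k}(E_{v^k})^2}{2K}.$$
Summing over $k$ and averaging over $v$ gives $1\ge\zeta+\zeta^2/2$. Hence $\zeta<3/4$.

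Integrating over $s$, we obtain $\mathbb EV(v,\hat v)\ge1/4$ for uniformly random $v$. Since $V\le1$, this implies
$$\mathbb P\big(V(v,\hat v)\ge1/8\big)\ge1/7>\delta .$$
This event intersects the event on which (16) holds, so $w\gtrsim r_d(n)$. Together with Section D.1, this proves the theorem. ∎
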